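\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=red,linkcolor=black]{hyperref}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Galois orbits and signal recovery]{Galois orbits, Dirac combs, and signal recovery without sparsity}
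\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f:\bZ_N^d\to\bC$ be a Dirac comb of complexity $\gamma$, that is, a signal with $\gamma$ distinct nonzero values, and suppose that its Fourier transform is lost on a set $S$. Garza, Gurevich, Iosevich, Mayeli, Nguyen, and Shaffer proved that $f$ is determined by the remaining data and its effective mass when
$$|A_1|\cdot|S|<\frac{N^d}{4(\gamma^2+2\gamma)}\left(\frac{\delta}{M}\right)^2,$$
where $A_1$ is the effective support, and the values are $\delta$-separated and bounded by $M$. We replace $4(\gamma^2+2\gamma)$ by $\frac{2\pi}{\sqrt3}\log\gamma+14$, which is optimal up to the additive constant. We also replace $S$ by a subset $S_\gamma$ that can be empty even when almost every frequency is lost, and in that case no hypothesis on the support or on the values is needed. For example, on $\bZ_N$ with $N$ prime and the zero frequency observed, all Dirac combs of complexity $\gamma$ are determined if $|S|<(N-1)/(2\gamma-1)$, and this is sharp. They are also determined by the lowest $O(\gamma\sqrt N)$ frequencies and, with high probability, by $O(\gamma^2\log N)$ random ones. The main tool is an uncertainty principle that holds on each Galois orbit of frequencies separately.
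\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Consider a signal $f:\bZ_N^d\to\bC$ with Fourier transform
$$\widehat f(m)=N^{-d}\sum_{x\in\bZ_N^d}\chi(-x\cdot m)f(x),\qquad \chi(t)=e^{2\pi it/N},$$
and suppose that the receiver learns $\widehat f(m)$ only for $m$ outside a set $S$. By the theorem of Matolcsi and Sz\H{u}cs (\cite{MS73}) and of Donoho and Stark (\cite{DS89}), a signal with support $E$ is determined, among signals that are at least as sparse, as soon as
\begin{equation}\label{eq:DS}
|E|\cdot|S|<\frac{N^d}{2}.
\end{equation}
This condition can be relaxed by restriction estimates (\cite{IM24,BIK26}), by additive energy bounds (\cite{Bo25}), and, for $d=1$ and $N$ prime, by Tao's uncertainty principle (\cite{Tao05}). Each of these refinements still asks that $E$ be small.

In order to treat signals with large support, Garza, Gurevich, Iosevich, Mayeli, Nguyen, and Shaffer (\cite{G24}) studied Dirac combs of complexity $\gamma$ (see Definition \ref{def:comb} below). Their recovery theorem, \cite[Theorem 3.12]{G24}, says that a comb with known $2$-effective mass is determined if
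\begin{equation}\label{eq:old}
|A_1|\cdot|S|<\frac{N^d}{4(\gamma^2+2\gamma)}\left(\frac{\delta}{M}\right)^2.
\end{equation}
Here $A_1$ is the $2$-effective support. When the set of possible values is known, they lower the factor $4(\gamma^2+2\gamma)$ to $4\gamma$ (\cite[Theorem 3.15]{G24}). However, $|E|\le\gamma(M/\delta)^2|A_1|$ for every comb, so both conditions imply \eqref{eq:DS}. In particular, if $f$ vanishes nowhere, they do not allow the loss of a single frequency.

Our aim is a recovery theorem for Dirac combs that goes beyond the range \eqref{eq:DS}. Theorem \ref{thm:main} replaces \eqref{eq:old} by
$$|A_1|\cdot|S_\gamma|<\frac{N^d}{\frac{2\pi}{\sqrt3}\log\gamma+14}\left(\frac{\delta}{M}\right)^2,$$
where $S_\gamma\subset S$ is an explicit set, which we call the effective lost set. The logarithm comes from a packing argument and is optimal, leading constant included. The passage from $S$ to $S_\gamma$ is the main point. If $S_\gamma$ is empty, then every comb of complexity $\gamma$ is determined, whatever its support may be, and although its values are unknown complex numbers with no separation. For prime $N$ this happens for small sets $S$, for low-pass filters, and for random sets $S$ that contain nearly all frequencies (Corollary \ref{cor:prime} and Theorem \ref{thm:random}). For arbitrary $N$, if a fixed proportion of the frequencies is observed at random, then with high probability $|S_\gamma|$ is bounded independently of $N$.

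The closest earlier results use Galois conjugation for signals with rational values. The Fourier transform of such a signal vanishes on a whole Galois orbit once it vanishes at one point of it; see Iosevich, Liu, Mayeli, and Pakianathan (\cite{ILMP16}). This is the basis of the recovery theorems for binary and integer signals of Levinson and Markel (\cite{LM21}), Pei and Chang (\cite{PC22}), and Levinson and Viviano (\cite{LV25,LV26}). It is the case $r=1$ of Theorem \ref{thm:UP}, and it fails for general complex values. For larger $r$, the theory of rank-metric codes in characteristic zero (Augot, Loidreau, and Robert \cite{ALR13}; Augot, Couvreur, Lavauzelle, and Neri \cite{ACLN20}) handles specially designed subsets of a Galois group, such as consecutive powers of a generator. In the recovery problem the observed set is not ours to design, and we need criteria that apply to arbitrary sets. We obtain them by combining the Galois symmetry with Forster's isotropic position (\cite{Fo02}) and Haussler's packing theorem (\cite{Ha95}).

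\section{Notations and Preliminaries}

With our normalization, inversion and the Plancherel identity read
$$f(x)=\sum_m\chi(x\cdot m)\widehat f(m),\qquad \sum_x|f(x)|^2=N^d\sum_m|\widehat f(m)|^2.$$
Logarithms are natural, and $\bE$ denotes the average over a finite set. The next two definitions are those of \cite{G24} and \cite{IM24}.

\begin{definition}[Dirac combs]\label{def:comb}
Write $f=\sum_{i=1}^\gamma a_i1_{A_i}$, where $a_1,\dots,a_\gamma$ are the distinct nonzero values of $f$ and $A_i=f^{-1}(a_i)$. Then $f$ is called a Dirac comb of complexity $\gamma$. It has parameters $\delta,M$ if the numbers $0,a_1,\dots,a_\gamma$ are at mutual distance at least $\delta$ and have modulus at most $M$. We write $\cD_\gamma$ for the set of all combs of complexity at most $\gamma$, and $\cD_{\delta,M,\gamma}$ for those among them with parameters $\delta,M$.

For $1\le p<\infty$, the $p$-effective mass of $f$ is $\mu_p(f)=\max_i|a_i|^p|A_i|$, with $\mu_p(0)=0$. We number the level sets so that the maximum is attained at $i=1$, and call $A_1$ the $p$-effective support.
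\end{definition}

\begin{definition}
Let $1\le p\le q\le\infty$. A set $S$ satisfies a $(p,q)$-restriction estimate with constant $C_{p,q}$ if every signal $h$ obeys
$$\Big(\frac1{|S|}\sum_{m\in S}|\widehat h(m)|^q\Big)^{1/q}\le C_{p,q}N^{-d}\Big(\sum_x|h(x)|^p\Big)^{1/p},$$
with a maximum on the left when $q=\infty$.
\end{definition}

\begin{definition}[Rank, orbits, and bias]
The \emph{rank} of a signal is the dimension of the $\bQ$-vector space spanned by its values. Thus a comb of complexity $\gamma$ has rank at most $\gamma$.

If $m\in\bZ_N^d$ has additive order $\ell$, its \emph{(Galois) orbit} is $O=\{tm:t\in\bZ_\ell^*\}$, the set of generators of the cyclic group $\langle m\rangle$. We identify $O$ with the multiplicative group $\Gamma=\bZ_\ell^*$ through $t\mapsto tm$. The \emph{bias} of a probability measure $\nu$ on $O$ is
$$\bias(\nu)=\max_{\psi\ne1}\Big|\sum_{t\in\Gamma}\nu(t)\psi(t)\Big|,$$
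where $\psi$ runs over the nontrivial characters of $\Gamma$. It is $0$ if $\Gamma$ is trivial.
\end{definition}

The orbits partition $\bZ_N^d$. A different choice of $m\in O$ translates the identification, so the bias and the notion of a coset in $O$ do not depend on this choice. If $N$ is prime, the orbits are $\{0\}$ and the punctured lines through the origin.

Besides Bernstein's inequality and the evaluation of Gauss sums, we use three published results.

\begin{theorem}[Oler \cite{Ol61}]\label{thm:oler}
A compact convex planar set of area $A$ and perimeter $P$ contains at most $\frac2{\sqrt3}A+\frac12P+1$ points at mutual distance at least $1$.
\end{theorem}

Recall that a family $\mathcal F$ of sets \emph{shatters} $T$ if every subset of $T$ has the form $F\cap T$ with $F\in\mathcal F$.

\begin{theorem}[Haussler \cite{Ha95}]\label{thm:haussler}
Let $\mathcal F$ be a family of subsets of a finite set $X$ that shatters no set with more than $D$ elements, and let $0<\beta\le1$. If $|F\triangle F'|\ge\beta|X|$ for all distinct $F,F'\in\mathcal F$, then $|\mathcal F|\le e(D+1)(2e/\beta)^D$.
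\end{theorem}

\begin{theorem}[Burgess \cite{Bu62}]\label{thm:burgess}
For each $\epsilon>0$ there are $c(\epsilon)>0$ and $N_0(\epsilon)$ such that $|\sum_{t\in I}\psi(t)|\le N^{-c(\epsilon)}|I|$ for every prime $N\ge N_0(\epsilon)$, every nontrivial Dirichlet character $\psi$ modulo $N$, and every interval $I$ of at least $N^{1/4+\epsilon}$ integers.
\end{theorem}

\section{Main Results}

We begin with the uncertainty principle. It makes no reference to the support of the signal.

\begin{theorem}[Uncertainty Principle on a Galois Orbit]\label{thm:UP}
Let $f:\bZ_N^d\to\bC$ have rank at most $r$; for instance, let $f\in\cD_r$. Let $O$ be an orbit, identified with $\Gamma$, for which $\Sigma_O=O\cap\supp\widehat f$ is nonempty. Then the following hold.
\begin{enumerate}
\item $|\Sigma_O|\ge|O|/r$.
\item Every probability measure $\nu$ supported in $O\setminus\Sigma_O$ satisfies $(r-1)\bias(\nu)\ge1$.
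\item For every $0<\epsilon\le1$ there is a subgroup $H\subset\Gamma$ of index at most $(3r^2/\epsilon)^r$ such that $|H\Sigma_O|<(1+\epsilon)|\Sigma_O|$.
\end{enumerate}
\end{theorem}

So $\Sigma_O$ is large, it meets every multiplicatively equidistributed set, and it is nearly a union of cosets of a subgroup of bounded index. Part (1) alone could be had from the translation argument familiar for group algebras (compare \cite{Me92}). Parts (2) and (3) are what allow most frequencies to be lost.

The uncertainty principle of \cite[Theorem 3.7]{G24} is the bound $|A_1|\cdot|\supp\widehat f|\ge N^d/\gamma$. In cyclic groups of prime order, the factor $|A_1|$ can be deleted.

\begin{corollary}\label{cor:UP}
If $N$ is prime and $f:\bZ_N\to\bC$ is a nonconstant Dirac comb of complexity $\gamma$, then $|\supp\widehat f|\ge N/\gamma$.
\end{corollary}

\subsection{Signal Recovery and the Effective Lost Set}

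Each part of Theorem \ref{thm:UP} describes orbits on which the lost data are redundant.

\begin{definition}[Effective lost set]\label{def:eff}
Let $S\subset\bZ_N^d$ and $\gamma\ge1$. Put $r=2\gamma$ if $0\in S$, and $r=2\gamma-1$ otherwise. An orbit $O$ is \emph{resolved} if at least one of the following holds.
\begin{enumerate}
\item[(a)] $|O\cap S|<|O|/r$.
\item[(b)] The set $O\setminus S$ supports a probability measure $\nu$ with $(r-1)\bias(\nu)<1$.
\item[(c)] For some $0<\epsilon\le1$, every coset $C\subset O$ of every subgroup of index at most $(3r^2/\epsilon)^r$ satisfies $|C\setminus S|\ge\epsilon|C|$.
\end{enumerate}
The \emph{effective lost set} $S_\gamma$ consists of the points of $S$ whose orbit is not resolved.
\end{definition}

We say that $g$ \emph{fits the data} if $\widehat g(m)=\widehat f(m)$ for all $m\notin S$. Set
$$\kappa(\gamma)=\min\Big\{2\gamma,\ \frac{2\pi}{\sqrt3}\log\gamma+14\Big\},\qquad L_p(\gamma)=\sum_{i=1}^\gamma\min\big\{1,(7/i)^{p/2}\big\}.$$

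\begin{theorem}[Exact Recovery from the Effective Lost Set]\label{thm:main}
Let $f\in\cD_\gamma$, and suppose that $\widehat f$ is lost on $S\subset\bZ_N^d$.
\begin{enumerate}
\item If $g\in\cD_\gamma$ fits the data, then $\widehat g=\widehat f$ outside $S_\gamma$. In particular, if $S_\gamma=\emptyset$, then $f$ is the only element of $\cD_\gamma$ that fits the data.
\item Suppose that $f\in\cD_{\delta,M,\gamma}$ has $2$-effective support $A_1$ and that
\begin{equation}\label{eq:new}
|A_1|\cdot|S_\gamma|<\frac{N^d}{\kappa(\gamma)}\left(\frac\delta M\right)^2.
\end{equation}
Then $f$ is the unique minimizer of $\mu_2$ among the elements of $\cD_{\delta,M,\gamma}$ that fit the data.
\item Suppose that $f\in\cD_{\delta,M,\gamma}$ has $p$-effective support $A_1$, where $1\le p<\infty$, that $S$ satisfies a $(p,q)$-restriction estimate, and that
\begin{equation}\label{eq:newres}
|A_1|^{\frac1p}\cdot|S_\gamma|^{1-\frac1q}|S|^{\frac1q}<\frac{N^d}{C_{p,q}\,(2L_p(\gamma))^{\frac1p}}\left(\frac\delta M\right).
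\end{equation}
Then $f$ is the unique minimizer of $\mu_p$ among the elements of $\cD_{\delta,M,\gamma}$ that fit the data.
\end{enumerate}
\end{theorem}

\begin{remark}
We have $S_\gamma\subset S$, $\kappa(\gamma)\le2\gamma$, and $L_p(\gamma)\le\gamma$. Hence each of the conditions in \cite[Theorems 3.12 and 3.15]{G24} implies \eqref{eq:new} or \eqref{eq:newres}. For $p<2$, the factor $\gamma^2+2\gamma$ in the restriction case of \cite[Theorem 3.12]{G24} drops to $L_p(\gamma)=O_p(\gamma^{1-p/2})$. Neither the effective mass nor the values have to be known, and a competitor $g$ may take different values from $f$.
\end{remark}

\subsection{Signal Recovery without Sparsity}

We say that \emph{$\cD_\gamma$ is recoverable} if any two elements of $\cD_\gamma$ whose Fourier transforms agree outside $S$ are equal. This requires $0\notin S$, as the pair $1_A$ and $1_A-1$ shows. For $a\in\bZ_N$, let $|a|$ be the least absolute value of a representative of $a$.

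\begin{corollary}\label{cor:prime}
Let $N$ be an odd prime and $0\notin S$. Then $\cD_\gamma$ is recoverable in each of the following cases.
\begin{enumerate}
\item Every line through the origin contains fewer than $\frac{N-1}{2\gamma-1}$ points of $S$. For $d=1$, this is the condition
$$|S|<\frac{N-1}{2\gamma-1}.$$
\item All $m$ with $\max_j|m_j|<L$ are observed, for some integer $L\ge(2\gamma)^{1/d}N^{1-\frac1{2d}}$.
\item $d=1$, and for some $\epsilon>0$ we have $N\ge N_0(\epsilon)$ and $2\gamma\le N^{c(\epsilon)}$, and at least $N^{1/4+\epsilon}$ consecutive nonzero frequencies are observed.
\item $d=1$, and for some $0<\epsilon<1$ the number $N-1$ has no divisor $k$ in the range $3\le k\le(12\gamma^2/\epsilon)^{2\gamma}$, and
$$|S|\le(1-\epsilon)\frac{N-1}2.$$
\end{enumerate}
\end{corollary}

The divisibility hypothesis in (4) holds for all primes $N\equiv-1\pmod{K!}$ with $K\ge(12\gamma^2/\epsilon)^{2\gamma}$, and so for infinitely many primes. Along these primes, the proportion of frequencies that an adversary may erase does not depend on the complexity.

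\begin{theorem}[Recovery from Random Frequencies]\label{thm:random}
Let $0<\theta\le1$ and $0<\eta<1$, and suppose that each nonzero frequency is observed independently with probability $\theta$.
\begin{enumerate}
\item If $N$ is prime, the zero frequency is observed, and
$$\theta\ge\frac{20\gamma^2}{N-1}\log\frac{4N^d}{\eta},$$
then $\cD_\gamma$ is recoverable with probability at least $1-\eta$.
\item There is a constant $K=K(d,\gamma,\theta,\eta)$ such that, for every $N$, we have $|S_\gamma|\le K$ with probability at least $1-\eta$.
\end{enumerate}
\end{theorem}

In (1) a single random set serves all combs at once, and for $d=1$ and fixed $\eta$ its expected size can be taken to be $O(\gamma^2\log N)$. In (2), condition \eqref{eq:new} holds whenever $|A_1|<cN^d(\delta/M)^2$, with $c>0$ independent of $N$. For the same sets $S$, with $\theta<1$, condition \eqref{eq:old} forces $|A_1|$ to be bounded.

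\subsection{Sharpness}

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item Let $N$ be prime, and let $O\ne\{0\}$ be an orbit. If $S$ contains a coset in $O$ of a subgroup of index at most $2\gamma-1$, then $\cD_\gamma$ is not recoverable. The same is true if $2\gamma\le N$ and $|O\setminus S|<2\gamma-1$.
\item There is an absolute constant $C$ with the following property. For every large $\gamma$ there is $M$ such that, for every subgroup $V\subset\bZ_N^d$ that is large enough in terms of $\gamma$, there are distinct $f,g\in\cD_{1,M,\gamma}$ with values in a common $1$-separated set, with $\mu_2(f)=\mu_2(g)$, and with $\widehat f=\widehat g$ outside $S=V^\perp$, for which the $2$-effective support $A_1$ of $f$ satisfies
$$|A_1|\cdot|S|\le\frac{N^d}{\frac{2\pi}{\sqrt3}\log\gamma-C}\cdot\frac1{M^2}.$$
\end{enumerate}
\end{proposition}

Thus $\kappa(\gamma)$ is optimal up to an additive constant, even under the hypotheses of \cite{G24}. The threshold in Corollary \ref{cor:prime}(1) is exact whenever $2\gamma-1$ divides $N-1$. The proportion $\frac12$ in Corollary \ref{cor:prime}(4) cannot be raised when $\gamma\ge2$. The number of observations in Theorem \ref{thm:random}(1) is within a factor $O(\gamma\log(N^d/\eta))$ of the minimum over all sets. We do not know whether $\gamma^2$ can be replaced by $\gamma$ there.

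\begin{remark}
Like \cite[Theorem 3.12]{G24}, our results are uniqueness theorems for exact data. When $S_\gamma=\emptyset$, one finds $f$ by running through all families of disjoint sets $A_1,\dots,A_\gamma$ and solving a linear system for $a_1,\dots,a_\gamma$. We claim neither an efficient algorithm nor stability under noise. Note also that for $N=2$ all orbits are points, so that $S_\gamma=S$ and only the gain in $\gamma$ remains.
\end{remark}

\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{thm:UP}}

Let $O$ be the orbit of a frequency $m$ of order $\ell$. We regard $\Sigma_O$ as a subset of $\Gamma=\bZ_\ell^*$, and put $Z=\Gamma\setminus\Sigma_O$.

Given vectors $(v_t)_{t\in\Gamma}$, write $\rho(T)=\dim_\bC\spn\{v_t:t\in T\}$. Call $F\subset\Gamma$ \emph{closed} if no $v_t$ with $t\notin F$ lies in $\spn\{v_s:s\in F\}$. Intersections of closed sets are closed, and if $F'\subsetneq F$ are closed, then $\rho(F')<\rho(F)$. The first lemma expresses the usual symmetry of a Moore matrix (see \cite{ACLN20}).

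\begin{lemma}\label{lem:galois}
There are an integer $1\le k\le r$ and nonzero vectors $(v_t)_{t\in\Gamma}$ spanning $\bC^k$ such that $\rho(sT)=\rho(T)$ for all $s\in\Gamma$ and $T\subset\Gamma$. Moreover, every translate $sZ$ is closed and has $\rho(sZ)\le k-1$.
\end{lemma}

\begin{proof}
Expanding the values of $f$ in a spanning set $c_1,\dots,c_r$ over $\bQ$, we write $f=\sum_{j=1}^rc_j\phi_j$ with $\phi_j:\bZ_N^d\to\bQ$. Put
$$v_t=\big(\widehat{\phi_1}(tm),\dots,\widehat{\phi_r}(tm)\big).$$
Each $\chi(-x\cdot m)$ is an $\ell$th root of unity. So the entries of $v_t$ lie in $\bQ(\zeta)$, where $\zeta=e^{2\pi i/\ell}$, and the automorphism $\zeta\mapsto\zeta^s$ carries $v_t$ to $v_{st}$. A field automorphism preserves the vanishing of minors, and hence $\rho(sT)=\rho(T)$.

The linear functional $\lambda(v)=\sum_jc_jv^{(j)}$ on $\bC^r$ satisfies $\lambda(v_t)=\widehat f(tm)$. Therefore $Z=\{t:\lambda(v_t)=0\}$ is closed. Since $Z\ne\Gamma$, some $v_t$ is nonzero, and $\rho(Z)<k:=\rho(\Gamma)$. By the invariance of $\rho$, all $v_t$ are nonzero, and each $sZ$ is closed with $\rho(sZ)=\rho(Z)$. Finally, identify the span of the $v_t$ with $\bC^k$.
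\end{proof}

Next we move the vectors into radial isotropic position. This device is due to Forster (\cite{Fo02}), who also followed it by a spectral estimate, and to Barthe (\cite{Ba98}). Our vectors need not be in general position, and the symmetry takes the place of that hypothesis.

\begin{lemma}\label{lem:iso}
There are unit vectors $(y_t)_{t\in\Gamma}$ in $\bC^k$ such that $\bE_t\,y_ty_t^*=I/k$ and $\dim\spn\{y_t:t\in T\}\le\rho(T)$ for every $T\subset\Gamma$.
\end{lemma}

\begin{proof}
For a $k\times k$ matrix $A$ with $|\det A|=1$, let $\Phi(A)=\bE_t\log\|Av_t\|^2$. Choose $B\subset\Gamma$ such that $(v_b)_{b\in B}$ is a basis. By Lemma \ref{lem:galois}, $(v_{sb})_{b\in B}$ is a basis for every $s$, and Hadamard's inequality gives
$$\sum_{b\in B}\log\|Av_{sb}\|^2\ge\log\big|\det(v_{sb})_{b\in B}\big|^2>-\infty.$$
The average of the left side over $s$ is $k\Phi(A)$. Thus $\Phi$ is bounded below.

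Given $A$, put $y_t=Av_t/\|Av_t\|$ and $Q=\bE_t\,y_ty_t^*$. This matrix is positive definite and has trace $1$. The matrix $A'=(\det Q)^{1/(2k)}Q^{-1/2}A$ has $|\det A'|=1$, and
\begin{align*}
\Phi(A')-\Phi(A)&=\frac1k\log\det Q+\bE_t\log\big(y_t^*Q^{-1}y_t\big)\\
&\le\frac1k\log\det Q+\log\tr(Q^{-1}Q)=\frac1k\log\det(kQ),
\end{align*}
where the inequality is Jensen's. Hence $\log\det(kQ)\ge-k(\Phi(A)-\inf\Phi)$.

Now let $A$ run through a minimizing sequence for $\Phi$, and pass to a subsequence along which all the unit vectors $y_t$ converge. For the limit vectors, $kQ$ is positive semidefinite, with trace $k$ and determinant at least $1$. By the equality case of the inequality of arithmetic and geometric means, $kQ=I$. The rank of a family of vectors cannot increase in a limit, which gives the second assertion.
\end{proof}

\begin{lemma}\label{lem:weight}
There is a function $w:\Gamma\to[0,\infty)$ that vanishes on $Z$ and has the form
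$$w=1+\sum_{\psi\ne1}c_\psi\psi,\qquad \sum_{\psi\ne1}|c_\psi|\le r-1.$$
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:galois} and \ref{lem:iso}, for each $s\in\Gamma$ there is a unit vector $u_s$ orthogonal to $y_{st}$ for all $t\in Z$. The function
$$w(t)=k\,\bE_s|u_s^*y_{st}|^2$$
is nonnegative and vanishes on $Z$. Put $X_s=u_su_s^*-I/k$ and $Y_t=y_ty_t^*-I/k$. For the Hilbert--Schmidt inner product we have
$$\langle Y_t,X_s\rangle=|u_s^*y_t|^2-\frac1k,\qquad \|X_s\|^2=\|Y_t\|^2=1-\frac1k,\qquad \bE_tY_t=0.$$
Expand in characters of $\Gamma$, with matrix coefficients:
$$X_s=\sum_\psi\psi(s)\widetilde X_\psi,\qquad Y_t=\sum_{\psi\ne1}\psi(t)\widetilde Y_\psi.$$
Orthogonality of characters gives
$$w(t)=1+k\,\bE_s\langle Y_{st},X_s\rangle=1+\sum_{\psi\ne1}k\langle\widetilde Y_\psi,\widetilde X_\psi\rangle\,\psi(t).$$
By Cauchy--Schwarz and Parseval,
$$\sum_{\psi\ne1}k\,|\langle\widetilde Y_\psi,\widetilde X_\psi\rangle|\le k\big(\bE_t\|Y_t\|^2\big)^{1/2}\big(\bE_s\|X_s\|^2\big)^{1/2}=k-1\le r-1.\qedhere$$
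\end{proof}

The function $w$ has mean $1$, is at most $r$, and is supported in $\Sigma_O$. This proves (1). If $\nu$ is a probability measure supported in $Z$, then
$$0=\sum_t\nu(t)w(t)\ge1-(r-1)\bias(\nu),$$
which proves (2).

We turn to (3). The statement is in the spirit of the stable regularity lemma of Terry and Wolf (\cite{TW19}), and the use of Haussler's theorem to find almost-periods follows Alon, Fox, and Zhao (\cite{AFZ19}). If $r=1$, then $\Sigma_O=\Gamma$ by (1), and we take $H=\Gamma$. So let $r\ge2$, put $\tau=\epsilon/r^2$, and let $H$ be the subgroup generated by
$$B=\{b\in\Gamma:|Z\setminus bZ|<\tau|\Gamma|\}.$$

Suppose that the translates of $Z$ shatter a set $T$. For each $t\in T$, some closed set contains $T\setminus\{t\}$ but not $t$, so the vectors $(v_t)_{t\in T}$ are linearly independent. Also $T\subset sZ$ for some $s$. Hence $|T|\le\rho(sZ)\le r-1$. If $s,s'$ lie in different cosets of $H$, then $s^{-1}s'\notin B$, and so $|sZ\triangle s'Z|=2|sZ\setminus s'Z|\ge2\tau|\Gamma|$. Applying Theorem \ref{thm:haussler} to one translate from each coset, we obtain
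$$[\Gamma:H]\le er\,(e/\tau)^{r-1}\le(3r^2/\epsilon)^r.$$

We now shrink $Z$ to an $H$-invariant set. Start with $F=Z$. At each stage $F$ will have the form $\bigcap_{s\in T}sZ$, and so will be closed. If $F\subset bF$ for all $b\in B$, then $F=bF$ by counting, so $F$ is $H$-invariant, and we stop. Otherwise $F\not\subset bsZ$ for some $b\in B$ and $s\in T$, and we replace $F$ by $F\cap bsZ$. This lowers $\rho(F)$, and the number of points removed is at most
$$|sZ\setminus bsZ|=|Z\setminus bZ|<\tau|\Gamma|.$$
Since $\rho(Z)\le r-1$, the process stops after at most $r-1$ steps. The final set $F\subset Z$ is $H$-invariant and disjoint from $\Sigma_O$, so it is disjoint from $H\Sigma_O$. Therefore
$$|H\Sigma_O\setminus\Sigma_O|\le|Z\setminus F|\le(r-1)\tau|\Gamma|<\frac{\epsilon|\Gamma|}r\le\epsilon|\Sigma_O|,$$
where the last step uses (1). \qed

\subsection{Proof of Corollary \ref{cor:UP}}

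Since $f$ is not constant, $\widehat f$ does not vanish identically on the orbit $\bZ_N\setminus\{0\}$. If $\widehat f(0)\ne0$, Theorem \ref{thm:UP}(1) gives $|\supp\widehat f|\ge1+(N-1)/\gamma\ge N/\gamma$. If $\widehat f(0)=0$, then $\sum_i|A_i|a_i=0$ is a nontrivial rational relation among the values. So $\gamma\ge2$ and the rank is at most $\gamma-1$. Since $\gamma\le N$, we get $|\supp\widehat f|\ge(N-1)/(\gamma-1)\ge N/\gamma$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Let $f=\sum_ia_i1_{A_i}$, and suppose that $g=\sum_jb_j1_{B_j}\in\cD_\gamma$ fits the data and differs from $f$. Put $h=f-g$, so that $\widehat h$ is supported in $S$.

The complexity of $h$ may be of order $\gamma^2$, but its values lie in the $\bQ$-span of the at most $2\gamma$ numbers $a_i,b_j$. If $0\notin S$, these numbers satisfy the nontrivial relation $\sum_i|A_i|a_i=\sum_j|B_j|b_j$. In either case, $h$ has rank at most the number $r$ of Definition \ref{def:eff}.

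Let $O$ be a resolved orbit, and suppose that $\Sigma_O=O\cap\supp\widehat h$ is nonempty. Since $\Sigma_O\subset S$, conditions (a) and (b) contradict parts (1) and (2) of Theorem \ref{thm:UP}, respectively. If (c) holds, take $H$ from part (3), with the same $\epsilon$. Summing (c) over the cosets that make up $H\Sigma_O$ gives
$$|H\Sigma_O\setminus\Sigma_O|\ge|H\Sigma_O\setminus S|\ge\epsilon|H\Sigma_O|\ge\epsilon|\Sigma_O|,$$
which contradicts part (3). Hence $\widehat h$ is supported in $S_\gamma$, and (1) is proved. In particular $S_\gamma\ne\emptyset$, because $h\ne0$.

For the remaining parts we combine the arguments of \cite{DS89} and \cite{IM24} with a packing bound.

\begin{lemma}\label{lem:pack}
Let $0,z_1,\dots,z_n$ be complex numbers at mutual distance at least $1$, where $n\le\gamma$. Then at most $7R^2$ of the $z_i$ satisfy $|z_i|\le R$, and
$$\sum_i|z_i|^{-p}\le L_p(\gamma),\qquad \sum_i|z_i|^{-2}\le\min\Big\{\gamma,\ \frac{2\pi}{\sqrt3}\log\gamma+7\Big\}.$$
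\end{lemma}

\begin{proof}
Order the points so that $1\le|z_1|\le\dots\le|z_n|$. Theorem \ref{thm:oler}, applied to the disc of radius $|z_i|$ about $0$, gives
$$i\le\frac{2\pi}{\sqrt3}|z_i|^2+\pi|z_i|\le7|z_i|^2.$$
This proves the first two claims, and the bound $\sum_i|z_i|^{-2}\le\gamma$ is clear. It remains to treat $\gamma>7$. Dividing the first inequality by $i|z_i|^2$, we find that $|z_i|^{-2}\le\frac{2\pi}{\sqrt3}i^{-1}+\pi\sqrt7\,i^{-3/2}$. We use this for $i\ge8$ and compare with integrals:
$$\sum_i|z_i|^{-2}\le7+\frac{2\pi}{\sqrt3}\log\frac\gamma7+2\pi\le7+\frac{2\pi}{\sqrt3}\log\gamma,$$
since $\log7>\sqrt3$.
\end{proof}

To prove (2), suppose in addition that $g\in\cD_{\delta,M,\gamma}$ and $\mu_2(g)\le\mu:=\mu_2(f)$. Let $T=\max|h|>0$ and $E=\supp f$. Inversion, Cauchy--Schwarz, and Plancherel give $T^2\le|S_\gamma|N^{-d}\sum_x|h(x)|^2$. Hence
\begin{equation}\label{eq:split}
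\frac{N^d}{|S_\gamma|}\le\sum_x\frac{|h(x)|^2}{T^2}\le|E|+\frac1{T^2}\sum_{x\notin E}|g(x)|^2.
\end{equation}
Since $|A_i|\le\mu/|a_i|^2$, Lemma \ref{lem:pack} applied to the numbers $a_i/\delta$ yields
$$|E|\le\frac\mu{\delta^2}\min\Big\{\gamma,\ \frac{2\pi}{\sqrt3}\log\gamma+7\Big\}.$$
Outside $E$ we have $|g|=|h|\le T$. The number of $j$ with $|b_j|\le T$ is zero if $T<\delta$, and so by Lemma \ref{lem:pack} it is always at most $\min\{\gamma,7\}T^2/\delta^2$. Each such $j$ contributes at most $|b_j|^2|B_j|\le\mu$ to the last sum in \eqref{eq:split}. Altogether,
$$\frac{N^d}{|S_\gamma|}\le\frac\mu{\delta^2}\,\kappa(\gamma)\le\kappa(\gamma)|A_1|\left(\frac M\delta\right)^2,$$
contrary to \eqref{eq:new}.

To prove (3), suppose instead that $g\in\cD_{\delta,M,\gamma}$ and $\mu_p(g)\le\mu_p(f)$. By Lemma \ref{lem:pack},
$$|\supp h|\le\mu_p(f)\Big(\sum_i|a_i|^{-p}+\sum_j|b_j|^{-p}\Big)\le2L_p(\gamma)|A_1|\left(\frac M\delta\right)^p.$$
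With $T=\max|h|$ as before, H\"older's inequality and the restriction estimate give
\begin{align*}
T\le\sum_{m\in S_\gamma}|\widehat h(m)|&\le|S_\gamma|^{1-\frac1q}|S|^{\frac1q}\Big(\frac1{|S|}\sum_{m\in S}|\widehat h(m)|^q\Big)^{\frac1q}\\
&\le|S_\gamma|^{1-\frac1q}|S|^{\frac1q}\,C_{p,q}N^{-d}\,|\supp h|^{\frac1p}\,T.
\end{align*}
Cancelling $T$ and inserting the bound for $|\supp h|$ contradicts \eqref{eq:newres}. \qed

\subsection{Proof of Corollary \ref{cor:prime}}

Here $r=2\gamma-1$. By Theorem \ref{thm:main}(1), it suffices to show that every orbit $O\ne\{0\}$ is resolved. In case (1) this is condition (a).

In case (2) we may assume that $L<N$, since otherwise nothing is lost. Let $J=\{1,\dots,L\}\subset\bZ_N$ and $F(a)=|J\cap(J+a)|/L$. This function is nonnegative and vanishes for $|a|\ge L$. Its Fourier coefficients on $\bZ_N$ are nonnegative, their sum is $F(0)=1$, and the zeroth one is $L/N$. Fix $m\in O$. Multiplying out the Fourier expansions, we get
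$$\nu_0(t):=\prod_{j=1}^dF(tm_j)=\sum_{a\in\bZ_N}c_a\chi(at),\qquad c_a\ge0,\quad\sum_ac_a=1,\quad c_0\ge(L/N)^d\ge\frac{2\gamma}{\sqrt N}.$$
If $\nu_0(t)\ne0$, then $tm$ is observed. Moreover,
$$\sum_{t\ne0}\nu_0(t)=Nc_0-1\ge2\gamma\sqrt N-1>(2\gamma-1)\sqrt N.$$
For $\psi\ne1$, each Gauss sum $\sum_{t\ne0}\chi(at)\psi(t)$ has modulus $0$ or $\sqrt N$, and so $|\sum_{t\ne0}\nu_0(t)\psi(t)|\le\sqrt N$. After normalization, the restriction of $\nu_0$ to $t\ne0$ has bias less than $1/(2\gamma-1)$. Thus (b) holds.

In case (3), the uniform measure on the observed interval has bias at most $N^{-c(\epsilon)}\le1/(2\gamma)$ by Theorem \ref{thm:burgess}, and again (b) holds.

In case (4), a subgroup of $\bZ_N^*$ of index at most $(3r^2/\epsilon)^r\le(12\gamma^2/\epsilon)^{2\gamma}$ has index $1$ or $2$. Each of its cosets $C$ has $|C|\ge(N-1)/2$, so that $|C\setminus S|\ge|C|-|S|\ge\epsilon|C|$. Thus (c) holds. \qed

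\subsection{Proof of Theorem \ref{thm:random}}

We use the standard fact that random sets have small bias (compare \cite{AR94}). Fix an orbit $O\ne\{0\}$ with $n$ elements, and let $\xi_t$ be the indicator of the event that $t\in\Gamma$ is observed. For each character $\psi$, including the trivial one, let $W_\psi=\sum_t(\xi_t-\theta)\psi(t)$. Its real and imaginary parts are sums of independent centered variables, bounded by $1$, with total variance at most $\theta n$. Bernstein's inequality with $u=\theta n/(2\sqrt2\,\gamma)$ gives
$$\mathbb P\Big(|W_\psi|\ge\frac{\theta n}{2\gamma}\Big)\le4\exp\Big(-\frac{u^2}{2(\theta n+u/3)}\Big)\le4\exp\Big(-\frac{\theta n}{20\gamma^2}\Big).$$
Suppose that $|W_\psi|<\theta n/(2\gamma)$ for all $\psi$. Then $|O\setminus S|>\theta n(1-\frac1{2\gamma})$, and $\sum_{t\in O\setminus S}\psi(t)=W_\psi$ for $\psi\ne1$. So the uniform measure on $O\setminus S$ has bias less than $1/(2\gamma-1)$, and (b) holds for either value of $r$. Consequently,
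\begin{equation}\label{eq:prob}
\mathbb P(O\text{ is not resolved})\le4|O|\exp\Big(-\frac{\theta|O|}{20\gamma^2}\Big).
\end{equation}

If $N$ is prime, every orbit $O\ne\{0\}$ has $N-1$ elements. Summing \eqref{eq:prob}, we find that $S_\gamma=\emptyset$ except with probability $4N^d\exp(-\theta(N-1)/(20\gamma^2))\le\eta$. Part (1) now follows from Theorem \ref{thm:main}(1).

For general $N$, there are at most $\ell^d$ frequencies of order $\ell$, and their orbits have $\varphi(\ell)\ge\sqrt{\ell/2}$ elements. By \eqref{eq:prob}, the probability that $S_\gamma$ contains a frequency of order greater than $L\ge1$ is at most
$$4\sum_{\ell>L}\ell^d\exp\Big(-\frac{\theta\sqrt{\ell/2}}{20\gamma^2}\Big).$$
The series converges and does not involve $N$. Choose $L$ so that this tail is at most $\eta$. Then (2) holds with $K=L^{d+1}$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}

A signal $h$ with at most $2\gamma$ nonzero values is a difference of two elements of $\cD_\gamma$, as one sees by dividing its level sets into two groups. So for (1) it is enough to find such an $h\ne0$ with $\widehat h$ supported in $S$. Fix $m\in O$.

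Suppose that $S$ contains $\{tm:t\in C\}$, where $C$ is a coset of a subgroup $H\subset\bZ_N^*$ of index at most $2\gamma-1$. Take $h(x)=\sum_{t\in C}\chi(t\,x\cdot m)$. Its value depends only on which of the sets $\{0\}$ and $sH$, $s\in\bZ_N^*$, contains $x\cdot m$. There are at most $2\gamma$ such sets.

Suppose next that $2\gamma\le N$ and $|O\setminus S|\le2\gamma-2$. The functions
$$h=\sum_{j=1}^{2\gamma}c_j1_{\{x\,:\,x\cdot m=j\}}$$
form a space of dimension $2\gamma$, and their transforms are supported in $O\cup\{0\}$. Vanishing on $(O\setminus S)\cup\{0\}$ amounts to at most $2\gamma-1$ linear conditions, so there is a nonzero solution.

For (2), let $\Lambda=\bZ+e^{i\pi/3}\bZ$, which is $1$-separated. For an integer $M\ge2$, put
$$P_M=\{z\in\Lambda:|z+\tfrac12|\le M-\tfrac12\},\qquad \omega(z)=(|z+\tfrac12|+1)^{-2},\qquad W=\sum_{z\in P_M}\omega(z).$$
Both $P_M$ and $\omega$ are invariant under $z\mapsto-1-z$, and $P_M$ lies in the disc $|z|\le M$. Let $M$ be the largest integer with $|P_M|\le\gamma$. A disc of radius $u$ contains $\frac{2\pi}{\sqrt3}u^2+O(u+1)$ points of $\Lambda$. Hence $\gamma\asymp M^2$, and partial summation gives
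$$W=\frac{4\pi}{\sqrt3}\log M+O(1)=\frac{2\pi}{\sqrt3}\log\gamma+O(1).$$

Put $\tau=|V|/W$. Let $n_z=\lfloor\tau\omega(z)\rfloor$ for $z\in P_M\setminus\{0\}$, and define $n_0$ by $\sum_zn_z=|V|$. Then $n_z=\tau\omega(z)+O_\gamma(1)$ for all $z\in P_M$. Let $f$ vanish outside $V$ and take each value $z\in P_M$ at exactly $n_z$ points of $V$, and let $g=f+1_V$. The values of $g$ lie in $P_M+1=-P_M$. So $f,g\in\cD_{1,M,\gamma}$, both have values in $\Lambda$, and $\widehat f=\widehat g$ outside $V^\perp$.

For $z\ne0$, the level sets $\{f=z\}$ and $\{g=-z\}$ have sizes $n_z$ and $n_{-1-z}$. Both therefore have mass $\tau|z|^2\omega(z)+O_\gamma(1)$. With $u=|z+\frac12|$,
$$|z|^2\omega(z)\le\Big(\frac{u+\frac12}{u+1}\Big)^2\le\Big(\frac M{M+\frac12}\Big)^2,$$
and equality holds throughout only for $z=-M$. So, when $|V|$ is large, the $2$-effective supports of $f$ and $g$ are $\{f=-M\}$ and $\{g=M\}$. Since $n_{-M}=n_{M-1}$, we get $\mu_2(f)=\mu_2(g)=M^2|A_1|\le\tau$. Finally, $|S|=N^d/|V|$, and therefore
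$$|A_1|\cdot|S|\le\frac{\tau}{M^2}\cdot\frac{N^d}{|V|}=\frac{N^d}{WM^2}.$$
This is the required bound. \qed

\end{document}
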